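# The critical bandwidth for centered kernels on Riemannian manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Pelletier's density estimator on a compact Riemannian manifold without boundary, each observation is an intrinsic mean of its own kernel when the bandwidth is small relative to both the injectivity radius and the curvature. The exact range of bandwidths for which the injectivity radius alone guarantees this property is determined, in every dimension $d\ge2$ and for every bounded nonnegative kernel with support $[0,1]$. A bandwidth $r<inj_g(M)$ gives centered kernels whenever $r\le inj_g(M)/\Lambda$, where $\Lambda\in[1,2)$ is the largest sum of two opposite quantiles of a weighted radial law of the kernel. No curvature bound is needed. Beyond this fraction of the injectivity radius, every such manifold carries a metric for which the property fails, even locally. Corresponding results hold for all $L^\alpha$ means, $\alpha\ge1$.

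*Index Terms* — **Kernel density estimation, Riemannian manifolds, Intrinsic mean, Injectivity radius.**

## 1 Introduction

A Euclidean density estimator with a symmetric kernel replaces each observation by a bump whose mean is that observation, whatever the bandwidth. For directions, rotations or shapes, a mean is a minimizer of the expected squared distance, and a symmetric bump may have its mean far from its center. Pelletier (2005) defined a kernel estimator on a compact Riemannian manifold $(M,g)$, and proved that its kernels are centered on the observations when the bandwidth satisfies
$$r<\min\Big\{\frac{inj_g(M)}2,\ \frac{\pi}{4\sqrt\delta}\Big\}.$$
Here $inj_g(M)$ is the injectivity radius and $\delta$ is an upper bound on the sectional curvature. The estimator itself is defined for all $r<inj_g(M)$.

We ask how large the bandwidth may be before a kernel ceases to be centered, and whether curvature has to be controlled at all. We have not found this question in the literature. Later work on the estimator mainly concerns small bandwidths (Henry and Rodriguez, 2009; Kim and Park, 2013; Berenfeld and Hoffmann, 2021). The general theory of intrinsic means was developed by Karcher (1977), Kendall (1990) and Afsari (2011). Afsari's uniqueness theorem allows one to replace $\pi/(4\sqrt\delta)$ by $\pi/(2\sqrt\delta)$ above, which is the best general bound known to us. Its extensions to metric spaces also assume an upper curvature bound (Yokota, 2016; Boukhateb et al., 2026). On manifolds these results concern measures supported in convex balls, and the convexity radius may be arbitrarily small compared with the injectivity radius, as Dibble (2017) deduced from the examples of Gulliver (1975). Larger supports are treated by McCormack and Hoff (2023) on two-point homogeneous spaces and by Aveni et al. (2024) on symmetric spaces, for densities that decrease with the distance to the center. Their proofs use isometries. On spheres, Pal (2026) obtains support thresholds for the degeneracy of a mean.

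To each kernel $K$ we attach an explicit number $\Lambda_2(K)\in[1,2)$. In Section 2 it is shown that every observation is the unique intrinsic mean of its kernel as soon as
$$r<inj_g(M)\qquad\text{and}\qquad r\le inj_g(M)/\Lambda_2(K).$$
So the curvature condition can be dropped, and the factor $1/2$ can be improved for every kernel. It becomes $0.777\ldots$ for the Epanechnikov kernel on surfaces, and the kernel proportional to $(1-t)^d$ is centered for all $r<inj_g(M)$. Section 3 contains the main work, which is to prove that the factor $1/\Lambda_2(K)$ is optimal for every kernel and on every underlying smooth manifold of dimension $d\ge2$. Both results are proved for all $L^\alpha$ means, $\alpha\ge1$, with a constant $\Lambda_\alpha(K)$. Standard facts on Jacobi fields and index forms may be found in Cheeger and Ebin (1975).

## 2 Definition and first properties

Throughout, $M$ is a compact connected manifold without boundary, of dimension $d\ge2$. A *kernel* is a bounded measurable map $K:\mathbb R_+\to\mathbb R_+$ such that $\int_{\mathbb R^d}K(|x|)dx=1$ and the measure $K(t)dt$ has support $[0,1]$. Given a smooth metric $g$ and a bandwidth $0<r<inj_g(M)$, Pelletier's estimator is
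$$f_{n,K}=\frac1n\sum_{i=1}^nf_{X_i},\qquad f_q(p)=\frac1{r^d\,\theta_q(p)}K\Big(\frac{d_g(p,q)}r\Big),\tag{1}$$
where $\theta_q$ is the volume density in normal coordinates at $q$.

Let $\mu_q$ be the probability measure with density $f_q$. It is the law of $\exp_q(Tv)$, where $v$ is uniform on the unit sphere of $T_qM$, and $T$ is independent of $v$ with density proportional to $t^{d-1}K(t/r)$. For $\alpha\ge1$, an *$\alpha$-mean* of $\mu_q$ is a global minimizer of
$$F_\alpha(p)=\int_Md_g^\alpha(p,x)\,d\mu_q(x).\tag{2}$$
The intrinsic mean corresponds to $\alpha=2$ and the median to $\alpha=1$.

Consider the distribution function
$$G_\alpha(t)=\frac{\int_0^ts^{d+\alpha-2}K(s)ds}{\int_0^1s^{d+\alpha-2}K(s)ds}.\tag{3}$$
It restricts to an increasing homeomorphism of $[0,1]$. Let $Q_\alpha$ be the inverse, and set
$$\Lambda_\alpha(K)=\max_{0\le u\le1}\big\{Q_\alpha(u)+Q_\alpha(1-u)\big\}.\tag{4}$$
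Then $1\le\Lambda_\alpha(K)<2$. For every bounded measurable function $h$,
$$\mathbb E\big[T^{\alpha-1}h(T)\big]=\mathbb E\big[T^{\alpha-1}\big]\int_0^1h(rQ_\alpha(u))\,du.\tag{5}$$

**Theorem 2.1** *Let $\alpha\ge1$. Suppose that $r<inj_g(M)$ and $r\Lambda_\alpha(K)\le inj_g(M)$. Then each $q\in M$ is the unique $\alpha$-mean of $\mu_q$. When $\alpha=2$, we have moreover*
$$F_2(p)-F_2(q)\ge\int_M\big(d_g(p,x)-d_g(q,x)\big)^2d\mu_q(x)\quad\text{for all }p\in M,\tag{6}$$
*and $\nabla^2F_2(q)\ge\frac2d\,g$.*

The proof combines the triangle inequality with the classical antithetic pairing of $u$ and $1-u$ (Hammersley and Morton, 1956).

**Proof:**
Fix $p$ and put $\psi(v,t)=d_g(p,\exp_q(tv))-t$. Geodesic segments of length at most $inj_g(M)$ are minimizing. Hence, if $s,t\ge0$ and $s+t\le inj_g(M)$, the points $\exp_q(tv)$ and $\exp_q(-sv)$ are at distance $s+t$, and so $\psi(v,t)+\psi(-v,s)\ge0$. In particular,
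$$\psi(v,rQ_\alpha(u))+\psi(-v,rQ_\alpha(1-u))\ge0\qquad\text{for all }v\text{ and }u.\tag{7}$$
By convexity, $(t+\psi)^\alpha\ge t^\alpha+\alpha t^{\alpha-1}\psi$. Using Eq. (5) and the symmetry $(v,u)\mapsto(-v,1-u)$, we obtain
$$\begin{aligned}F_\alpha(p)-F_\alpha(q)&\ge\alpha\,\mathbb E\big[T^{\alpha-1}\psi(v,T)\big]\\&=\frac\alpha2\,\mathbb E\big[T^{\alpha-1}\big]\int_0^1\mathbb E\big[\psi(v,rQ_\alpha(u))+\psi(-v,rQ_\alpha(1-u))\big]du\ \ge0.\end{aligned}$$
If $F_\alpha(p)=F_\alpha(q)$, the continuous function in Eq. (7) vanishes identically. At $u=1$ this reads $d_g(q,p)+d_g(p,\exp_q(rv))=r$. Thus $p$ lies on the unique minimizing segment from $q$ to $\exp_q(rv)$ for every $v$, which forces $p=q$.

For $\alpha=2$, the term discarded by convexity is $\psi^2$, and this gives Eq. (6). Finally, $F_2$ is smooth near $q$. If $p=\exp_q(sw)$ with $|w|=1$, then $|\psi|\le|s|$ and $\psi(v,t)=-s\langle v,w\rangle+o(s)$ for $0<t\le r$. The right side of Eq. (6) is therefore $s^2/d+o(s^2)$. $\square$

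**Remark 2.2** The constant is easy to evaluate, since $\Lambda_\alpha(K)\le\ell$ if and only if $G_\alpha(a)+G_\alpha(\ell-a)\ge1$ for all $a\in[0,\ell]$. Take $\alpha=2$.

i) If $K$ is nonincreasing, then $G_2(t)\ge t^{d+1}$ on $[0,1]$. By concavity of $u^{1/(d+1)}$, it follows that $\Lambda_2(K)\le2^{d/(d+1)}$, with equality for the uniform kernel.

ii) Let $K\propto(1-t)^\nu$ on $[0,1]$, with $\nu\ge0$. Then $G_2'(1-a)/G_2'(a)=(a/(1-a))^{\nu-d}$. Considering $0<a<1/2$, we see that $\Lambda_2(K)=1$ exactly when $\nu\ge d$.

iii) Let $d=2$ and $K\propto1-t^2$ on $[0,1]$. Then $G_2(t)=(5t^3-3t^5)/2$, with median $t_0=0.6431\ldots$. For $0\le y\le1-t_0$,
$$G_2(t_0+y)+G_2(t_0-y)=1+15t_0y^2(1-2t_0^2-y^2)\ge1,$$
because $t_0<2/3$. For larger $y$ the first term equals $1$. Hence $1/\Lambda_2(K)=1/(2t_0)=0.777\ldots$.

## 3 Sharpness

We now show that Theorem 2.1 cannot be improved. The Laplacian $\Delta$ is the trace of the Hessian.

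**Theorem 3.1** *Let $M$ be any compact connected smooth manifold without boundary, of dimension $d\ge2$. Let $K$ be a kernel, let $\alpha\ge1$, and suppose that $0<r<L<r\Lambda_\alpha(K)$. For every $A>0$ there exist a smooth metric $g$ on $M$ and a point $q$ such that*
$$inj_g(M)\ge L\qquad\text{and}\qquad\Delta F_\alpha(q)\le-A.$$
*In particular, $q$ is not even a local minimizer of $F_\alpha$.*

We first build a rotationally symmetric metric with the required Jacobi fields at $q$, controlling conjugate points only along meridians (Lemma 3.3). Its other geodesics may refocus or close up very quickly. We then insert many thin wedges, which correct these geodesics while occupying an arbitrarily small proportion of the directions at $q$ (Lemma 3.5). The use of negative curvature to keep focusing from producing conjugate points is an idea of Gulliver (1975).

Write the points of $\mathbb R^d$ as $(\rho\cos\varphi,\rho\sin\varphi,z)$ with $z\in\mathbb R^{d-2}$, the variable $z$ being absent when $d=2$. Put $x=(\rho,z)$ and $H=(0,\infty)\times\mathbb R^{d-2}$, and call $\{\rho=0\}$ the *axis*. A *profile* is a smooth positive function $j(x,\varphi)$ on $H\times S^1$ which equals $\rho$ for $x$ outside a compact subset of $H$. It defines a smooth metric on $\mathbb R^d$,
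$$g_j=|dx|^2+j^2d\varphi^2,$$
which is Euclidean near the axis and near infinity. We write $D$ and $D^2$ for the gradient and Hessian in $x$. Inequalities involving $D^2$ are meant in the sense of quadratic forms.

Let $\mathbf e=j^{-1}\partial_\varphi$. In the orthonormal frame $(\partial_{x_i},\mathbf e)$, the only nonzero connection forms are $\pm\partial_{x_i}j\,d\varphi$. So for a field $Y=y+\eta\mathbf e$ along a curve $\gamma$,
$$\nabla_{\gamma'}Y=(y'-\eta\varphi'Dj)+(\eta'+\varphi'\langle Dj,y\rangle)\,\mathbf e.\tag{8}$$
Geodesics have unit speed, and we write $\gamma'=x'+\omega\mathbf e$ with $\omega=j\varphi'$. They satisfy
$$x''=\omega^2\,Dj/j,\qquad\omega'=-\omega\,\langle Dj,x'\rangle/j.\tag{9}$$
Differentiating the connection forms gives
$$-\langle R(Y,\gamma')\gamma',Y\rangle=\frac{D^2j(Z,Z)}j,\qquad Z=\eta x'-\omega y,\qquad|Z|\le|Y|.\tag{10}$$
No derivative of $j$ with respect to $\varphi$ appears in these formulas.

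A *meridian* is a Euclidean line lying in a hyperplane that contains the axis. Meridians are geodesics of every $g_j$. Along a meridian we put $V=D^2j(x',x')/j$, extended by zero on the axis. A profile independent of $\varphi$ is called *$L$-stable* if $\int(\eta'^2+V\eta^2)>0$ for every meridian segment of length $L$ and every nonzero $\eta\in H^1_0(0,L)$.

**Lemma 3.2** *Let $j$ be a profile and $\chi=1-\rho^2/j^2$. Let $\sigma=(c,\zeta)\in\mathbb R\times\mathbb R^{d-2}$ be a unit vector with $c>0$. Let $\gamma$ be the ray $x(s)=(0,z)+s\sigma$, $s\ge0$, at a fixed angle $\varphi$, and set*
$$U(t)=U(z,\sigma,t)=\frac1t+\int_0^t\frac{\chi(x(s),\varphi)}{s^2}\,ds.\tag{11}$$

*i) $U$ is decreasing.*

*ii) If $\eta\in H^1(0,t)$ and $\eta(t)=0$, then $\int_0^t(\eta'^2+V\eta^2)\ge U(t)\eta(0)^2$. The integral is positive if $\eta(0)=0$ and $\eta\not\equiv0$.*

*iii) If $t$ is less than the injectivity radius, the Laplacian at $\gamma(0)$ of the distance to $\gamma(t)$ equals $(d-2)/t+U(t)$.*

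**Proof:**
The function $\eta_0(s)=j(x(s),\varphi)/c$ solves $\eta''=V\eta$, equals $s$ near $0$, and is positive for $s>0$. We have $U'=-\eta_0^{-2}$, which proves i). Consequently $\eta_t(s)=\eta_0(s)(U(s)-U(t))$ solves the same equation, vanishes at $t$, and equals $1-sU(t)$ near $0$.

In ii), write $\eta=\eta(0)\eta_t+\tilde\eta$. After integration by parts, the integral equals $U(t)\eta(0)^2+\int_0^t(\tilde\eta'^2+V\tilde\eta^2)$. Since $\eta_0$ has no zero in $(0,t]$, the last integral is positive for nonzero $\tilde\eta\in H^1_0(0,t)$.

By Eqs. (8) and (10), the Jacobi equation along $\gamma$ splits into $y''=0$ and $\eta''=V\eta$. On the orthogonal complement of $\gamma'(0)$, the Hessian of the distance therefore has the eigenvalue $1/t$ repeated $d-2$ times, and the eigenvalue $-\eta_t'(0)=U(t)$. $\square$

**Lemma 3.3** *Let $h$ be a smooth nondecreasing function on $\mathbb R_+$, zero near $0$ and constant near infinity, with $h(t)+h(L-t)\le2$ on $[0,L]$. Let $\xi$ be smooth on $[0,1]$ and zero near $0$, with $0\le\xi(c)<c$ for $c>0$. Then there are constants $\tau>0$ and $C_1\ge0$ such that, for every large $N$, some $L$-stable profile $j_0$ satisfies*
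$$U(0,\sigma,t)\le\frac1t+C_1+\tau N\big(c-\xi(c)h(t)\big)\tag{12}$$
*for all $\sigma=(c,\zeta)$ with $c>0$ and all $0<t\le L$.*

**Proof:**
The function $\lambda(x)=|x|^2h'(|x|)\,\xi(\rho/|x|)$ is smooth, nonnegative and compactly supported in $H$. Put
$$P(z,\sigma,t)=\int_0^t\lambda((0,z)+s\sigma)\,\frac{ds}{s^2},\qquad\text{so that}\qquad P(0,\sigma,t)=\xi(c)h(t).$$
There are $c_*\in(0,1)$ and $R_0>0$ such that, for $t\le L$, $P$ vanishes outside the compact set
$$\mathcal C=\{(z,\sigma,t):|z|\le R_0,\ c\ge c_*,\ 0\le t\le L\}.$$
Let $\bar\sigma=(c,-\zeta)$. There is a nonnegative $\Gamma\in C_c^\infty(\mathbb R^{d-2})$ with $\Gamma(0)=1$ and
$$P(z,\sigma,t)+P(z,\bar\sigma,L-t)<2c\,\Gamma(z)\qquad\text{on }\mathcal C.\tag{13}$$
Indeed, at $z=0$ the left side is at most $2\xi(c)<2c$, and by compactness it remains less than $2c$ for small $|z|$. So we may take $\Gamma(z)=1+a|z|^2$ for $|z|\le R_0$, with $a$ large. When $d=2$, take $\Gamma=1$.

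Choose a nonnegative $\beta\in C_c^\infty(1,2)$ with $\int\beta(y)y^{-2}dy=1$, and $\tau>0$ with $\tau\sup\beta\,\sup\Gamma<1$. Define
$$\chi(x)=\tau\beta(N\rho)\Gamma(z)-\tau N\lambda(x)<1,\qquad j_0=\rho\,(1-\chi)^{-1/2}.$$
Then $j_0$ is a profile and $U=U^+-\tau NP$, where
$$U^+(t)=\frac1t+\tau\int_0^t\beta(Ncs)\,\Gamma(z+s\zeta)\,\frac{ds}{s^2}.$$
By the choice of $\tau$, the positive function $U^+$ is decreasing. Thus $U^+(\infty)\le U^+(t)\le1/t+U^+(\infty)$. The substitution $y=Ncs$ gives
$$|U^+(\infty)-\tau Nc\,\Gamma(z)|\le C_1:=2\tau\,\mathrm{Lip}(\Gamma),$$
and Eq. (12) follows.

We claim that, for large $N$ and all $z$, $\sigma$ and $0<t<L$,
$$U(z,\sigma,t)+U(z,\bar\sigma,L-t)>0.$$
Outside $\mathcal C$, both terms are positive. On $\mathcal C$, the sum is at least $\tau N$ times the difference of the two sides of Eq. (13), minus $2C_1$. That difference has a positive minimum, which proves the claim.

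A meridian segment of length $L$ that crosses the axis at an interior point consists of two rays, with directions $\sigma,\bar\sigma$ and lengths $t,L-t$. Its quadratic form is positive by the claim and Lemma 3.2 ii). The latter also covers a segment meeting the axis only at an endpoint. On a segment disjoint from the axis, $j_0(x(s))$ is a positive solution of $\eta''=V\eta$, so the form is again positive. On the axis, $V=0$. Hence $j_0$ is $L$-stable. $\square$

The next lemma gives the shape of the wedges.

**Lemma 3.4** *Let $S\subset H$ be compact and nonempty, and put $\rho_1=\frac18\min_S\rho$. For all $\kappa,B,C_0>0$ there is a nonnegative $W\in C^\infty_c(H)$, vanishing for $\rho\le\rho_1$, such that*

*i) $D^2W\ge-\kappa(W+\rho/B)$ on $H$;*

*ii) $\partial_\rho W\ge-1/2$ for $\rho\le2L$;*

*iii) $W\ge C_0$, $\partial_\rho W\ge2C_0$ and $D^2W\ge C_0W$ on $S$.*

**Proof:**
For $a,a'>0$, consider
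$$W_0(x)=\exp\Big(a(\rho-4\rho_1)+a'\sqrt{1+|x|^2}-\frac\kappa2|x|^2\Big).$$
On $H$ it satisfies
$$\frac{D^2W_0}{W_0}\ge D^2\log W_0\ge a'(1+|x|^2)^{-3/2}-\kappa,\qquad\partial_\rho\log W_0\ge a-\kappa\rho.$$
Fix $a'$ so that the first lower bound is at least $C_0$ on $S$. Then i), ii) and iii) hold for $W_0$ when $a$ is large.

Multiply $W_0$ by a fixed cutoff in $\rho$, equal to $0$ for $\rho\le\rho_1$ and to $1$ for $\rho\ge2\rho_1$. On the slab $\rho_1\le\rho\le2\rho_1$, the product tends to zero in $C^2$ norm as $a\to\infty$. Where $\rho\ge\rho_1$, conditions i) and ii) hold for any nonnegative function of sufficiently small $C^2$ norm. They are therefore preserved for large $a$, which we now fix. The product and its derivatives tend to zero at infinity. For the same reason, a second cutoff on $R\le|x|\le2R$ preserves all the conditions when $R$ is large. $\square$

**Lemma 3.5** *Let $j_0$ be an $L$-stable profile. There is $\rho_1>0$ such that, for every $\varepsilon\in(0,1)$, some profile $j$ has the following properties:*

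*i) $j=\rho$ for $\rho\le\rho_1$;*

*ii) $j(\cdot,\varphi)=j_0$ for all $\varphi$ outside a set of measure at most $2\pi\varepsilon$;*

*iii) no geodesic segment of $g_j$ of length at most $L$ has conjugate endpoints;*

*iv) $g_j$ has no closed geodesic of length at most $2L$.*

**Proof:**
*Construction.* Let $S\subset H$ be a nonempty compact set outside which $j_0=\rho$, and let $V_0$ be the function $V$ associated with $j_0$. The meridian segments of length $L$ meeting $\{x\in S\}$ form a compact family, on which the first Dirichlet eigenvalue of $-d^2/ds^2+V_0$ is continuous and positive. On the other segments, $V_0=0$. So there is $\kappa>0$, with $2\kappa\le\pi^2/L^2$, such that
$$\int_0^L(\eta'^2+V_0\eta^2)\ge2\kappa\int_0^L\eta^2,\qquad\eta\in H^1_0(0,L),\tag{14}$$
along every meridian.

Let $b\ge0$ be a smooth function on $S^1$ with mean $1$, vanishing outside a set of measure $2\pi\varepsilon$, and let $B=\max b$. Choose $C_0\ge1$ such that, on $S$,
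$$\rho\le C_0,\qquad|\partial_\rho j_0|\le C_0,\qquad\|D^2j_0\|\le C_0\min(1,j_0).$$
Take $\rho_1$ and $W$ from Lemma 3.4, noting that $\rho_1$ does not depend on $\varepsilon$. For a positive integer $k$, set
$$j=j_0+b(k\varphi)W,\qquad\bar j=j_0+W.$$
Properties i) and ii) hold for every $k$. We prove iii) and iv) for large $k$. Constants denoted by $C$ do not depend on $k$.

*Estimates.* First,
$$\frac{D^2j}j\ge\frac{D^2j_0}{j_0}-\kappa.\tag{15}$$
Indeed, on $S$ we have $D^2W\ge C_0W\ge W\,D^2j_0/j_0$, whence $D^2j\ge j\,D^2j_0/j_0$. Off $S$ we have $D^2j=bD^2W\ge-\kappa(bW+\rho)=-\kappa j$. Treating $S$ and its complement separately, Lemma 3.4 also gives
$$D^2\bar j\ge-\kappa\bar j\ \text{ and }\ \bar j\ge\rho\ \text{ on }H,\qquad\partial_\rho\bar j\ge\tfrac12\ \text{ for }\rho\le2L.\tag{16}$$

Let $S'=S\cup\operatorname{supp}W$. On $S'$, the function $1/j$ and the $x$-derivatives of $j$ of each order are bounded independently of $k$. Outside $S'$, $j=\rho$.

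Along a geodesic put $m=\rho\omega$. Near the axis this is the Euclidean angular momentum, so it is defined everywhere. By Eq. (9), $m'=-m\langle D\log(j/\rho),x'\rangle$. Hence $m$ vanishes either identically, in which case the geodesic is a meridian, or nowhere. Moreover,
$$C^{-1}|m(0)|\le|m(s)|\le C|m(0)|,\qquad0\le s\le2L.\tag{17}$$

Finally, $b-1$ has a periodic primitive. Consider a geodesic with $m\ne0$ and an absolutely continuous function $\Psi$ along it. If $\Psi$ vanishes at both ends, or if the geodesic is closed and $\Psi$ is periodic, integration by parts yields
$$\Big|\int(b(k\varphi)-1)\,\Psi\,\varphi'\,ds\Big|\le\frac Ck\int|\Psi'|\,ds.\tag{18}$$

*Conjugate points.* Suppose that iii) fails for arbitrarily large $k$. Extending a Jacobi field by zero, we obtain geodesics $\gamma_k:[0,L]\to\mathbb R^d$ and fields $Y_k$, vanishing at both ends, such that $\int|\nabla_{\gamma_k'}Y_k|^2=1$ and
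$$0=1+\int_0^L\frac{D^2j(Z_k,Z_k)}j\,ds.\tag{19}$$
Here $Z_k$ is given by Eq. (10), and the integrand is zero near the axis. Each $\gamma_k$ must meet $\{x\in S'\}$, so these geodesics stay in a bounded set. By Wirtinger's inequality, $\kappa\int|Y_k|^2\le1/2$. After passing to a subsequence, one of two cases occurs.

*Case 1: $|m_k(0)|$ is bounded away from zero.* By Eq. (17) and $|\omega|\le1$, both $\rho$ and $|\omega|$ are bounded away from zero along $\gamma_k$. By Eqs. (8) and (9), $x'$ and $\omega$ are uniformly Lipschitz, and the components of $Y_k$ are bounded in $H^1$. Therefore
$$\Psi=\omega^{-1}\big(D^2W(Z_k,Z_k)+\kappa W|Z_k|^2\big)$$
satisfies $\int|\Psi'|\le C$, and it vanishes at both ends. Since $\varphi'/\omega=1/j$,
$$\frac{D^2j(Z_k,Z_k)}j+\kappa|Z_k|^2=\frac{D^2\bar j(Z_k,Z_k)+\kappa\bar j|Z_k|^2}j+(b(k\varphi)-1)\Psi\varphi'.$$
The first term on the right is nonnegative by Eq. (16). By Eq. (18), the right side of Eq. (19) is then at least $1/2-C/k$, a contradiction.

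*Case 2: $m_k(0)\to0$.* Then $m_k\to0$ uniformly. To a vector $Y=y+\eta\mathbf e$ associate $\hat Y=y+\eta\rho^{-1}\partial_\varphi\in\mathbb R^d$. This is a linear isometry from $g_j$ to the Euclidean metric, and it is the identity when $x\notin S'$. On $S'$ we have $|\varphi'|\le C|m|$. Comparing Eq. (8) with the same formula for the profile $\rho$, we get
$$\big|\hat Y'-\widehat{\nabla_{\gamma'}Y}\big|\le C|m|\,|Y|,\qquad\big|\widehat{\gamma'}-\gamma'\big|\le C|m|,$$
where the left sides are Euclidean norms.

Taking $Y=\gamma_k'$ shows that a subsequence of $\gamma_k$ converges in $C^1$ to a Euclidean segment $\gamma$ of length $L$. Its angular momentum is $\lim m_k\rho/j=0$, so it is a meridian segment. Let $\mathbf n$ be a unit normal to a hyperplane containing $\gamma$ and the axis. Taking $Y=Y_k$ shows that a further subsequence of $\hat Y_k$ converges, uniformly and weakly in $H_0^1$, to a field $J$ with $\int|J'|^2\le1$.

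Put $\eta=\langle J,\mathbf n\rangle$. Wherever $\gamma(s)$ is off the axis, $\omega_k\to0$ and $Z_k\to\pm\eta x'$. Near the axis, $D^2j_0=0$. Eqs. (15) and (19) and dominated convergence now give
$$0\ge1+\int V_0\eta^2-\kappa\int|J|^2.$$
Apply Eq. (14) to $\eta$, and Wirtinger's inequality to the other components of $J$. This gives $\int(|J'|^2+V_0\eta^2)\ge2\kappa\int|J|^2$, and hence
$$0\ge\Big(1-\int|J'|^2\Big)+\kappa\int|J|^2.$$
The two terms on the right are nonnegative and cannot both vanish. This contradiction proves iii).

*Closed geodesics.* Let $\gamma$ be a closed geodesic of length at most $2L$. It is not a meridian, so we may orient it so that $m>0$. Then $\varphi$ is increasing, and it increases by at least $2\pi$. By Eq. (16), and Eq. (18) with $\Psi=W$,
$$2L\ge\oint j\,d\varphi\ge\oint\bar j\,d\varphi-\frac Ck\ge2\pi\min_\gamma\rho-\frac Ck.$$
For large $k$ this gives $\min_\gamma\rho\le L$, and so $\rho\le2L$ along $\gamma$. By Eq. (17), it follows that $\omega\ge m(0)/C$.

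Now take $\Psi=\omega\,\partial_\rho W$. Eqs. (9) and (17) give $|\Psi'|\le Cm(0)$. Using Eqs. (9), (16) and (18), we find
$$0=\oint\rho''ds=\oint\omega\,\partial_\rho j\,d\varphi\ge\oint\omega\,\partial_\rho\bar j\,d\varphi-\frac{Cm(0)}k\ge\Big(\frac\pi C-\frac Ck\Big)m(0).$$
This is impossible for large $k$, which proves iv). $\square$

**Proof of Theorem 3.1:**
Since $r<L<r\Lambda_\alpha(K)$, there is $u_0\in(0,1)$ such that the positive numbers $a_1=rQ_\alpha(u_0)$ and $a_2=rQ_\alpha(1-u_0)$ satisfy $a_1+a_2>L$. Choose $0<a_i''<a_i'<a_i$ with $a_1''+a_2''>L$. Let $h_i$ be smooth and nondecreasing, equal to $0$ on $[0,a_i'']$ and to $1$ on $[a_i',\infty)$. Put $h=h_1+h_2$.

The numbers $h_1(t)$ and $h_2(L-t)$ are never both positive, so $h(t)+h(L-t)\le2$ on $[0,L]$. On the other hand,
$$\int_0^1h(rQ_\alpha(u))\,du\ge\sum_{i=1}^2\big(1-G_\alpha(a_i'/r)\big)>(1-u_0)+u_0=1.$$
Write a uniform unit vector of $\mathbb R^d$ as $v=(c\cos\varphi,c\sin\varphi,\zeta)$. Then $c>0$ almost surely, and $\varphi$ is uniform and independent of $(c,\zeta)$. Choose $\xi$ as in Lemma 3.3, so close to the identity that
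$$\epsilon_0:=\mathbb E[\xi(c)]\int_0^1h(rQ_\alpha(u))\,du-\mathbb E[c]>0.$$
For $N$ and $\varepsilon\le1/2$ to be fixed below, let $j_0$ be given by Lemma 3.3, and let $\rho_1$ and $j$ be given by Lemma 3.5.

The metric $g_j$ is Euclidean outside some ball $\{|x|\le R\}$. Take a metric on $M$ that is flat near a point $q$. Scale it so that its injectivity radius exceeds $2L$ and the ball of radius $R+3L$ about $q$ is Euclidean. Let $g$ be obtained by replacing the metric on this ball by $g_j$, with $q$ at the origin.

A geodesic of $g$ of length at most $2L$ either avoids $\{|x|\le R\}$ or stays in the larger ball. Hence $g$ has properties iii) and iv) of Lemma 3.5. By Klingenberg's lemma, the injectivity radius of a compact manifold is the smaller of its conjugate radius and half the length of its shortest closed geodesic (Klingenberg, 1959; Cheeger and Ebin, 1975, Ch. 5). Thus $inj_g(M)\ge L$.

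The measure $\mu_q$ has a bounded density, and its support avoids the cut locus of every point near $q$. Near the diagonal, the first derivatives of $d_g^\alpha$ are bounded and its second derivatives are $O(d_g^{\alpha-2})$, with $\alpha-2>-d$. So $F_\alpha$ is $C^2$ near $q$ and may be differentiated twice under the integral sign. By Lemma 3.2 iii),
$$\frac1\alpha\Delta F_\alpha(q)=(d+\alpha-2)\,\mathbb E\big[T^{\alpha-2}\big]+\mathbb E\Big[T^{\alpha-1}\Big(U(T)-\frac1T\Big)\Big],$$
where $U$ is computed along the ray from $q$ in the direction $v$.

For the angles $\varphi$ at which $j(\cdot,\varphi)=j_0$, we use Eq. (12). The other angles have probability at most $\varepsilon$. For them, $U(t)=1/t$ when $t\le\rho_1$ and $U$ is decreasing, so $U(t)-1/t\le1/\rho_1$. With Eq. (5), this gives
$$\frac1\alpha\Delta F_\alpha(q)\le(d+\alpha-2)\,\mathbb E\big[T^{\alpha-2}\big]+\mathbb E\big[T^{\alpha-1}\big]\Big(C_1-\frac{\tau\epsilon_0}2N+\frac\varepsilon{\rho_1}\Big).$$
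The constants $C_1$, $\tau$ and $\epsilon_0$ depend on neither $N$ nor $\varepsilon$, and $\rho_1$ does not depend on $\varepsilon$. Choosing first $N$ large and then $\varepsilon\le\min(\rho_1,1/2)$, we obtain $\Delta F_\alpha(q)\le-A$. $\square$

## 4 Concluding Remarks

By Theorems 2.1 and 3.1, a kernel has its intrinsic mean at the observation for all metrics and all $r<inj_g(M)$ if and only if $\Lambda_2(K)=1$. For the other kernels, the transition is abrupt. Among metrics with $inj_g(M)\ge1$, the Hessian of $F_2$ at the observation is at least $\frac2dg$ for all $r\le1/\Lambda_2(K)$, whereas its trace is unbounded below for each $r\in(1/\Lambda_2(K),1)$. On surfaces, the observation may even be a strict local maximizer. Indeed, for $k\ge3$ the metric of Lemma 3.5 has a rotational symmetry of order $k$, so the gradient at $q$ vanishes and the Hessian is a multiple of $g$.

The factor $1/2$ in Pelletier's condition also has an exact meaning. For every kernel, $Q_\alpha(1/2)\to1$ as $\alpha\to\infty$, so $\Lambda_\alpha(K)\to2$. Hence $1/2$ is the largest fraction of the injectivity radius that guarantees centering for all $\alpha\ge1$ at once.

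These thresholds concern the worst metric. For a particular metric, or under a prescribed curvature bound, centering may persist at larger bandwidths, and we have not determined those ranges.
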